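\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ket}[1]{|#1\rangle}
\DeclareMathOperator{\peak}{peak}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\title{Learning stabilizer states two copies at a time\\ requires $(1+c)n$ copies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that, for a small absolute constant $c>0$, identifying an unknown stabilizer state of $n$ qubits requires $(1+c)n$ copies if at most two copies are measured at a time and only classical information is kept between measurements. The measurements can be arbitrary and adaptive. Since $n+O(1)$ copies suffice for a collective measurement, no algorithm in the model of Bell sampling attains the optimal leading constant.
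\end{abstract}

An unknown stabilizer state of $n$ qubits can be identified by a collective measurement on $O(n)$ copies~\cite{ag}. Montanaro showed that the copies need only be measured in pairs: his algorithm, based on Bell sampling, uses $5n+2$ copies~\cite{montanaro}. For failure probability $\delta$ this is easily reduced to $2n+O(\log 1/\delta)$, by taking fewer Bell samples and reading all the signs from one copy.

For unrestricted measurements the answer is now known up to an additive constant. Chang, Caro, Larocca and West showed that $n+\log_2(1/\delta)+O(1)$ copies are necessary and sufficient when $\delta<1/8$~\cite{chang}, and Hayashi and Lu found the limiting success probability around this threshold~\cite{hayashi}. This leaves a factor of two between Bell sampling and the optimum, and one might hope to remove it by choosing the measurements adaptively. Adaptivity is very effective for single-copy measurements. Without it these need $\Omega(n^2)$ copies~\cite{abdy}, whereas Bittel, Eisert, Gong, Mele and Schatzki gave an adaptive algorithm that uses $(4+o(1))n$~\cite{bittel}. They asked whether $n+o(n)$ is possible.

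We show that it is not, even when two copies can be measured together. Let $Q_n$ be the set of polynomials on $\F_2^n$ of degree at most 2 with no constant term. Each $q\in Q_n$ gives a different stabilizer state
\[ \ket{\psi_q}=2^{-n/2}\sum_{x}(-1)^{q(x)}\ket{x}. \]
In a \emph{round}, an algorithm measures one or two fresh copies and keeps only the classical outcome. The measurement, and the number of copies, can depend on all earlier outcomes.

\begin{thm}\label{thm:main}
There are constants $c,\epsilon>0$ for which the following holds for all large $n$. Let $q\in Q_n$ be uniformly random. Suppose an algorithm receives at most $(1+c)n$ copies of $\ket{\psi_q}$, performs $\lfloor\epsilon n\rfloor$ rounds, and then makes any collective measurement of the remaining copies. Then it identifies $q$ with probability at most $2^{-cn}$. In particular, this bound holds for every algorithm consisting only of rounds.
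\end{thm}

To our knowledge, the best previous lower bound for adaptive two-copy measurements was the collective bound of~\cite{chang}. The constant $c$ that we obtain is very small, and we have not tried to optimise it.

The closest related lower bounds are for single-copy and limited-memory stabilizer testing~\cite{hinsche,arunachalam}. A basic tool there is that a few single-copy measurements cannot distinguish a random stabilizer state from the maximally mixed state. This fails for two copies, as one Bell sample already gives about $n$ bits of information. Our proof separates information of this kind from the rest. We first show that the overlaps a learner can achieve grow at a strictly smaller exponential rate than collective measurements allow. We then use this to limit the information gained in each round. Whenever an outcome resembles a Bell sample, we reveal one stabilizer in the analysis and remove one qubit.

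Several ideas come from elsewhere. We describe adaptive algorithms by likelihood ratios, as in~\cite{cchl}, and follow a norm of the posterior distribution, as in~\cite{raz}. Grading characters by rank, and separating out functions which are large on a restriction, is in the spirit of global hypercontractivity~\cite{ekl}. The revealing step is modelled on density-restoring partitions~\cite{gpw}, and the final dimension count is the rank method~\cite{bz}.

\subsection*{Preliminaries}

Logarithms are base 2. For a function on $Q_n$, $\|\cdot\|$ is the $L^2$ norm under the uniform distribution. A \emph{pair} is a set $p=\{x,y\}$ of two distinct points of $\F_2^n$, and its \emph{direction} is $x+y$. The characters $\chi_p(q)=(-1)^{q(x)+q(y)}$ are orthonormal. We call any linear combination $g=\sum_p v_p\chi_p$ an \emph{amplitude}, and write $g_z$ for the sum of its terms of direction $z$.

\paragraph{Measurements.}
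We may refine each measurement to have rank one. Consider an outcome of a measurement of $k\in\{1,2\}$ copies, with unit vector $\ket F$, and let $\mu(F)$ be its probability on the maximally mixed state. Its probability on $\ket{\psi_q}^{\otimes k}$ is $\mu(F)|f(q)|^2$, where $f(q)=2^{kn/2}\langle F\ket{\psi_q}^{\otimes k}$. We write $\E_\mu$ for the average over outcomes under $\mu$.

If $k=2$, then $f=f_0+g$ for a constant $f_0$ and an amplitude $g=\sum_p v_p\chi_p$ with $\|g\|^2\le2$. If $k=1$, then $f=\sum_x v_x(-1)^{q(x)}$. By completeness of the measurement, distinct coefficients are orthogonal in $L^2(\mu)$, and
\begin{equation}\label{eq:iso}
\E_\mu|f_0|^2=2^{-n},\qquad \E_\mu|v_p|^2=2\cdot4^{-n},\qquad \E_\mu|v_x|^2=2^{-n}.
\end{equation}
In both cases $\E_\mu\|f\|^2=1$.

\paragraph{Cells.}
A \emph{cell of depth $a$} is a set $K=\{q_0+q'\circ\pi:q'\in Q_{n-a}\}$, where $\pi:\F_2^n\to\F_2^{n-a}$ is a linear surjection, with kernel $Z$ say. We identify $K$ with $Q_{n-a}$. A fixed isometry then maps each $\ket{\psi_{q'}}$ to $\ket{\psi_q}$. The restriction of an amplitude $g$ to $K$ is the constant $\sum_{z\in Z\setminus\{0\}}g_z$ plus an amplitude $g'$. Each coefficient of $g'$ is a signed sum of $4^a$ coefficients of $g$, and
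\begin{equation}\label{eq:restrict}
g'_{\pi(z)}=\sum_{z'\in z+Z}g_{z'},\qquad \|g'\|\le2^a\|g\|.
\end{equation}
The restrictions of the functions $f$ again have orthogonal coefficients, which satisfy \eqref{eq:iso} with $n-a$ in place of $n$.

A \emph{facet} is a cell of depth 1. It is specified by a direction $z\neq0$ and the derivative $x\mapsto q(x)+q(x+z)$, that is, by one signed stabilizer. The $2^n$ facets of direction $z$ partition $Q_n$, and on each such facet $b$ the function $g_z$ takes a constant value $g[b]$. Thus
\[ g=\sum_b g[b]\one_b,\qquad \|g\|^2=2^{-n}\sum_b|g[b]|^2. \]
Up to signs and scaling, this is the expansion of $g$ in the Bell basis. Set $\peak(g)=\max_b|g[b]|$. The $2^{n-1}$ characters $\chi_p$ of direction $z$ span exactly those functions of the derivative which change sign when 1 is added to it. So if we keep only the terms with $|g[b]|$ in a given range, we again have an amplitude.

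\paragraph{Levels.}
For a point $x$ write $\tilde x=(1,x)\in\F_2^{n+1}$, and for a direction $z$ write $z^\circ=(0,z)$. Every character of $Q_n$ has the form $\chi_M(q)=(-1)^{\sum_i q(x_i)}$ for an even number of points $x_i$. The characters correspond bijectively to the matrices $M=\sum_i\tilde x_i\tilde x_i^T$ obtained in this way.

For any sum $M$ of this form, even or odd, let $W_M$ be its image. The form $\langle Mu,Mu'\rangle=u^TMu'$ on $W_M$ is nondegenerate, and $\langle w,w\rangle$ equals the initial coordinate $w_0$. Hence adding $\tilde x\tilde x^T$ raises the rank by one if $\tilde x\notin W_M$. If $\tilde x\in W_M$ it lowers the rank by one, and the new image is the orthogonal complement of $\tilde x$ in $W_M$.

In particular the matrix of a character has even rank $2\ell$, and we call $\ell$ its \emph{level}. A function $\Omega=\sum_M\hat\Omega(M)\chi_M$ has level $\ell$ if all its characters do. We call $M$ \emph{flat} if $w_0=0$ throughout $W_M$, or equivalently if $\sum_i\tilde x_i=0$. Write $M+p=M+\tilde x\tilde x^T+\tilde y\tilde y^T$, and say that $p$ \emph{raises} or \emph{lowers} $M$ if this raises or lowers the level. Thus $p$ raises $M$ exactly when $\tilde x,\tilde y$ are independent modulo $W_M$, and then $M+p$ is not flat.

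\begin{lem}\label{lem:count}
Let $M$ have level $\ell$.
\begin{enumerate}
\item[(i)] If $M$ is flat, no pair lowers it. Otherwise exactly $16^{\ell-1}$ pairs lower it, and at most $4^{\ell-1}$ of these make it flat.
\item[(ii)] On a facet of direction $z$, $\chi_M$ restricts up to sign to a character of level $\ell-1$ if $z^\circ\in W_M$, and of level $\ell$ otherwise. At most $4^\ell$ characters of the second kind have the same restriction up to sign.
\end{enumerate}
\end{lem}

\begin{proof}
(i) A lowering pair needs $\tilde x\in W_M$, which is impossible if $M$ is flat and allows $2^{2\ell-1}$ choices otherwise. The complement of $\tilde x$ has odd dimension, so its form is not alternating, and there are $2^{2\ell-2}$ choices of $\tilde y$. Each pair is counted twice. If the result is flat, $y$ is determined by $x$.

(ii) The restricted character is the bilinear form $M$ restricted to the hyperplane orthogonal to $z^\circ$. This hyperplane contains $\ker M$ exactly when $z^\circ\in W_M$. In that case the rank falls by one or two, hence by two; otherwise it is unchanged. In the latter case $M$ is determined by its restriction and by $W_M$, which is one of $2^{2\ell}$ lifts of the image of the restriction.
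\end{proof}

Let $\Pi_z$ project onto the characters with $z^\circ\in W_M$. For $\Omega$ of level $\ell$ we have $\sum_z\|\Pi_z\Omega\|^2\le4^\ell\|\Omega\|^2$, and the bound halves if $\Omega$ has no flat characters. Write $A_g\Omega$ for the component of $g\Omega$ of level $\ell+1$. The component of $\bar g\Omega$ of level $\ell-1$ is then $A_g^\dag\Omega$.

\begin{lem}\label{lem:mult}
For an amplitude $g$ and a function $\Omega$ of level $\ell$,
\[ g\Omega=A_g\Omega+C_g\Omega+\sum_z g_z\Pi_z\Omega, \]
where $C_g\Omega$ has level $\ell$, and each of the first two terms has norm at most $4^\ell\|g\|\|\Omega\|$. Moreover, $\|g\Omega\|\le4^{\ell+1}\max\{\|g\|,\peak(g)\}\|\Omega\|$.
\end{lem}

\begin{proof}
Divide the terms $v_p\hat\Omega(M)\chi_{M+p}$ into three classes: $p$ raises $M$; exactly one of $\tilde x,\tilde y$ is in $W_M$; or $\tilde x+\tilde y\in W_M$. This gives the decomposition. The bound on $A_g$ follows from Lemma~\ref{lem:count}(i) and Cauchy--Schwarz.

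In the second class, suppose $\tilde x\in W_M$. Then $M_1=M+\tilde x\tilde x^T$ has rank $2\ell-1$ and $N=M_1+\tilde y\tilde y^T$ has rank $2\ell$. Given $N$, there are at most $2^{2\ell-1}$ choices of $y$, so the squared modulus of its coefficient is at most
\[ 2^{2\ell-1}\sum_{y:\,\tilde y\in W_N}\Big(\sum_x|v_{\{x,y\}}|^2\Big)\Big(\sum_x|\hat\Omega(M_1+\tilde x\tilde x^T)|^2\Big). \]
Summing over $M_1$ and $y$ gives $\|C_g\Omega\|^2\le2^{2\ell-1}\cdot2\|g\|^2\cdot2^{2\ell-1}\|\Omega\|^2$.

Finally, $g_z$ is constant on facets of direction $z$. By Lemma~\ref{lem:count}(ii), $g_z\Pi_z\Omega$ therefore consists of a part of level $\ell$ in the range of $\Pi_z$ and a part of level $\ell-1$. Each character lies in at most $4^\ell$ of these ranges, so the former parts sum to a function of norm at most $4^\ell\peak(g)\|\Omega\|$. The latter parts sum to $A_{\bar g}^\dag\Omega$, of norm at most $4^{\ell-1}\|g\|\|\Omega\|$.
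\end{proof}

\section*{The growth of overlaps}

Our first aim is the following bound. What matters about the number $251$ is that it is less than $256$.

\begin{lem}\label{lem:overlap}
There is a constant $\epsilon>0$ such that the following holds for large $n$. Let $q$ be uniformly random, and consider $j\le\epsilon n$ rounds, using a possibly random number $t$ of copies. Let $u$ be an amplitude determined by their outcomes, with $\|u\|,\peak(u)\le\kappa$. Then
\[ \E\big[251^{-t/2}\,|u(q)|^4\big]=O(\kappa^4). \]
\end{lem}

The $L^2$ norm of the likelihood is too large to be useful here, so we split the likelihood up. A \emph{piece} is a function which vanishes outside a cell $K$, and which on $K$ is a function $\Omega$ of a single level. If $K$ has depth $a$, the \emph{mass} of the piece is
\[ 16^a\,\frac{|K|}{|Q_n|}\,\|\Omega\|_*, \]
where levels and norms are taken within $K$. At levels other than 4, $\|\cdot\|_*$ is just $\|\cdot\|$. At level 4 we set $\|\Omega\|_*^2=\sum_M\theta(M)|\hat\Omega(M)|^2$, where $\theta(M)=2$ if $M$ is flat and $\theta(M)=1$ otherwise.

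\begin{lem}\label{lem:round}
Let $L$ and $m$ be sufficiently large. Fix a piece of level $\ell$ and mass 1 on a cell $K\cong Q_m$, and a measurement. The product of the piece with $|f|^2$ is a sum of pieces whose levels and depths differ from the original by at most 2. Their total mass at level $\ell'$ has $\mu$-expectation at most
\begin{enumerate}
\item[(a)] $250$ for two copies and $12$ for one copy, if $\ell'=\ell\le4$;
\item[(b)] $O(8^\ell)$, plus $O(L)$ when $\ell=4$, for any $\ell'\ge\ell$;
\item[(c)] $O(8^\ell2^{-m/2})$, plus $O(1/L)$ when $\ell=4$, for any $\ell'<\ell$.
\end{enumerate}
The implied constants are absolute.
\end{lem}

\begin{proof}
We work within $K$, so the piece is a function $\Omega$ on $Q_m$ with $\|\Omega\|\le\|\Omega\|_*=1$. Write $\|\cdot\|_b$ for the norm on a facet $b$. In a sum over facets, $z$ denotes the direction of $b$.

Let $g$ be any amplitude and let $\Theta$ have level $k$. In Lemma~\ref{lem:mult}, split the last term of $g\Theta$ into the pieces $g[b]\one_b\Pi_z\Theta$, which have level $k-1$. Their total mass is at most
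\begin{equation}\label{eq:split}
16\sum_b2^{-m}|g[b]|\,\|\Pi_z\Theta\|_b\le16\|g\|\Big(\sum_z\|\Pi_z\Theta\|^2\Big)^{1/2},
\end{equation}
with an extra factor $\sqrt2$ if $k-1=4$. So $g\Theta$ is a sum of pieces of levels $k-1,k,k+1$ and total mass $O(4^k)\|g\|\|\Theta\|$, however large $\peak(g)$ is. We call this the \emph{standard splitting}.

\emph{Two copies, $\ell\ne4$.} Write $f=f_0+g$ and $f\Omega=\Phi+\Delta$, where $\Phi=A_g\Omega$. For uniform $x$ and $y$, the vectors $\tilde x,\tilde y$ are dependent modulo $W_M$ with probability at most $3\cdot4^\ell2^{-m}$. Hence \eqref{eq:iso} gives
\begin{equation}\label{eq:phi}
\E_\mu\|\Phi\|^2\le1,\qquad \E_\mu\|\Delta\|^2\le3\cdot4^\ell2^{-m}.
\end{equation}
Call a term \emph{negligible} if it splits into pieces of expected mass $O(8^\ell2^{-m/2})$. In the expansion $|f|^2\Omega=\bar g\Phi+\bar f_0\Phi+\bar f\Delta$, the last two terms are negligible by the standard splitting and Cauchy--Schwarz. The standard splitting of $\bar g\Phi$ has levels at least $\ell$, which proves (b) and (c). As $\Phi$ has no flat characters, \eqref{eq:split} bounds its expected mass at level $\ell\le3$ by $16\sqrt{2^7}<182$.

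\emph{Two copies, $\ell=4$.} Let $H$ be the set of facets with $|g[b]|>L\|g\|$, so that $2^{-m}|H|\le L^{-2}$. Write $g=r+w$, where $w=\sum_{b\in H}g[b]\one_b$. Put $h=\E_\mu\|w\|^2$; then $\E_\mu\|r\|^2\le1-h$. Eqn.\ \eqref{eq:phi} still holds, so up to negligible terms
\[ |f|^2\Omega=\bar wf\Omega+\bar r\Phi. \]
Since $\E_\mu|g[b]|^2=2^{-m}$, any fixed functions $\Theta_z$ satisfy
\begin{equation}\label{eq:avg}
\E_\mu\sum_b2^{-m}|g[b]|^2\|\Theta_z\|_b^2=2^{-m}\sum_z\|\Theta_z\|^2.
\end{equation}

We start with $\bar wf\Omega$. On a facet $b$ we have $f=g[b]+f_0+g'$, where $g'$ is an amplitude on $b$ with $\|g'\|\le2\|g\|$. Therefore
\[ \bar wf\Omega=\sum_{b\in H}\one_b\Big(|g[b]|^2(1-\Pi_z)\Omega+|g[b]|^2\Pi_z\Omega+\overline{g[b]}\,(f_0+g')\Omega\Big). \]
By Cauchy--Schwarz and \eqref{eq:avg}, the first terms, which have level 4, have expected total mass at most $16\sqrt{2h}$, and the second terms are negligible. Using the standard splitting within each $b$, the third terms have levels between 2 and 5 and total mass at most
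\[ O(\|f\|)\sum_{b\in H}2^{-m}|g[b]|\,\|\Omega\|_b\le\frac{O(\|f\|)}{L}\Big(\sum_b2^{-m}|g[b]|^2\|\Omega\|_b^2\Big)^{1/2}. \]
The expectation of this is $O(1/L)$.

We split $\bar r\Phi$ by level only. As $\peak(r)\le L\|g\|$, Lemma~\ref{lem:mult} bounds its expected mass at levels 5 and 6 by $O(L)$. Its component of level 4 is
\begin{equation}\label{eq:comm}
A_r^\dag A_g\Omega=A_gA_r^\dag\Omega+(A_r^\dag A_g-A_gA_r^\dag)\Omega.
\end{equation}

The first term of \eqref{eq:comm} has norm $O(\|g\|)(\|A_g^\dag\Omega\|+\|A_w^\dag\Omega\|)$, and $\E_\mu\|A_g^\dag\Omega\|^2=O(4^{-m})$ by \eqref{eq:iso}. To bound $A_w^\dag\Omega$, take a unit vector $\Theta$ of level 3. By Lemma~\ref{lem:mult} and Lemma~\ref{lem:count}(ii),
\[ \langle\Theta,A_w^\dag\Omega\rangle=\sum_{b\in H}2^{-m}\,\overline{g[b]}\,\big\langle(1-\Pi_z)\Theta,\Pi_z\Omega\big\rangle_b,\qquad \|(1-\Pi_z)\Theta\|_b\le8. \]
Hence $\|A_w^\dag\Omega\|^2\le64L^{-2}\sum_b2^{-m}|g[b]|^2\|\Pi_z\Omega\|_b^2$, which has expectation $O(2^{-m})$ by \eqref{eq:avg}. So the first term is negligible.

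Write $r=\sum_p r_p\chi_p$. The second term of \eqref{eq:comm} is
\[ \sum_{M,p,p'}J(M,p,p')\,\bar r_{p'}v_p\hat\Omega(M)\,\chi_{M+p+p'}, \]
where
\[ J=\one[p\text{ raises }M,\ p'\text{ lowers }M+p]-\one[p'\text{ lowers }M,\ p\text{ raises }M+p']. \]
By Cauchy--Schwarz in $p'$, its mass is at most $\|r\|\sqrt G$, with
\[ G=\sum_{N,p'}\theta(N)\Big|\sum_pJ(N+p+p',p,p')\,v_p\hat\Omega(N+p+p')\Big|^2. \]
The coefficients $v_p$ are orthogonal under $\mu$, so
\[ \E_\mu G=\sum_M|\hat\Omega(M)|^2\sum_p2\cdot4^{-m}\sum_{p'}\theta(M+p+p')\,J(M,p,p')^2. \]
Pairs $p$ which do not raise $M$ contribute $O(2^{-m})$. If $p$ raises $M$, then $J=1$ when $p'$ lowers $M+p$ but not $M$, and $J=0$ otherwise. In this case every pair that lowers $M$ also lowers $M+p$. By Lemma~\ref{lem:count}(i), the innermost sum is thus at most $16^4-16^3+4^4=61696$ if $M$ is not flat, and at most $16^4+4^4$ if it is. Both bounds are at most $61696\,\theta(M)$, so $\E_\mu G\le61697$.

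Altogether, the expected mass at level 4 is at most
\[ \sqrt{61697(1-h)}+\sqrt{512h}+O(1/L+2^{-m/2})\le\sqrt{62209}+O(1/L+2^{-m/2})<250. \]

\emph{One copy.} Temporarily allow $q$ a constant term, so that matrices of odd rank also index characters; this does not affect $|f|^2\Omega$. Each point $x$ raises or lowers the rank by one, and at most $2^R$ points lower a matrix of rank $R+1$. So the rank-raising part $A_f$ of multiplication by $f$ has norm at most $2^{R/2}\|f\|$ on rank $R$, and
\[ |f|^2\Omega=(A_{\bar f}+A_f^\dag)(A_f+A_{\bar f}^\dag)\Omega. \]
By \eqref{eq:iso}, $\E_\mu\|A_f\Omega\|^2\le1$, while $A_f^\dag\Omega$ and $A_{\bar f}^\dag\Omega$ have expected squared norm at most $4^\ell2^{-m}$. This gives (b) and (c). At level $\ell$, the only term which is not negligible is $A_f^\dag A_f\Omega$. Its expected norm is at most $2^\ell$, which suffices for $\ell\le3$.

For $\ell=4$, subtract the negligible term $A_fA_f^\dag\Omega$ and compute $\E_\mu G$ as above, with points in place of pairs. A matrix of rank 9 is lowered by $2^8$ points, at most one of which makes it flat. A non-flat matrix of rank 8 is lowered by $2^7$ points. So the innermost sum is at most $129\,\theta(M)$, and the expected mass is at most $\sqrt{129}+O(2^{-m/2})<12$.
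\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:overlap}]
Relative to drawing each outcome from its distribution $\mu$, the likelihood of the first $i$ outcomes is the product of their functions $|f|^2$. Starting with the constant piece 1, split this product by applying Lemma~\ref{lem:round} to every piece in every round. All levels and depths are at most $2\epsilon n$. After $i$ rounds, weight the mass at level $\ell$ by
\[ \eta^\ell\quad(\ell\le4),\qquad \eta^4D^{-(i+1)(\ell-4)}\quad(\ell>4). \]
Consider a piece of weighted mass 1, and the expected weighted mass that it produces in the next round. We choose four constants in order.
\begin{itemize}
\item Take $\eta$ so small that upward moves ending at level at most 4 contribute at most $1/4$.
\item Take $L$ so large that the $O(1/L)$ term in (c) contributes at most $1/4$.
\item Take $D$ so large that moves with $\ell'\ge\max\{\ell,5\}$ contribute at most $1/4$. This is possible because they contribute $O(L\,8^\ell)D^{-\max\{1,\ell-4\}}$.
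\item Take $\epsilon$ so small that the remaining downward moves contribute at most $1/4$ for large $n$. Their contribution is at most $O(8^{2\epsilon n}2^{-(1-2\epsilon)n/2}\eta^{-2}D^{2\epsilon n+2})$.
\end{itemize}
By (a), the expected weighted mass now grows by a factor of at most $251$ in a two-copy round, and at most $13<\sqrt{251}$ in a single-copy round. So after $j$ rounds, $251^{-t/2}$ times the total mass at levels up to 4 has expectation at most $\eta^{-4}$.

On a cell of depth $a$, the function $u$ is a constant of modulus at most $2^a\kappa$ plus an amplitude with norm and peak at most $2^a\kappa$. By Lemma~\ref{lem:mult}, $|u|^4$ has norm $O(16^a\kappa^4)$ on that cell, and it involves only levels up to 4. Its inner product with a piece is therefore $O(\kappa^4)$ times the mass, and is zero above level 4. Summing over the pieces proves the lemma.
\end{proof}

\section*{The lower bound}

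To pass from overlaps to information, we need to know how rarely an amplitude can be large.

\begin{lem}\label{lem:tail}
Let $g$ be an amplitude on $Q_m$ with $\|g\|\le1$, let $s\ge1$, and set $P(q)=\max_z|g_z(q)|$. Outside a set of measure $O(m)2^{-s^2/2}$,
\[ |g(q)|^2\le O(m^2)\max\{2^{2s},\,2^{3s/4}P(q)^2\}. \]
If $g[b]\ne0$ for at most $2^{m-r_0}$ facets, where $r_0\in[0,s]$ is an integer, then $2^{2s}$ can be replaced by $2^{2s-r_0/20}$.
\end{lem}

\begin{proof}
Take a set of at most $2^{m-r}$ facets, and let $X(q)$ be the number of them that contain $q$. The facets containing $q$ have distinct directions. So if $X\ge2^d$, they include at least $\prod_{i<d}(2^d-2^i)\ge2^{d^2}/4$ ordered $d$-tuples with independent directions. The intersection of such a tuple is a cell of depth $d$, of measure $2^{-md+d(d-1)/2}$. Markov's inequality gives $\Pr[X\ge2^d]\le4\cdot2^{-d^2/2-rd}$. Thus, outside a set of measure $4\cdot2^{-s^2/2}$,
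\[ X^2\le4\cdot2^{\phi(r)-r},\qquad\text{where }\phi(r)=2\sqrt{s^2+r^2}-r. \]
The function $\phi$ is convex, with $\phi(0)=2s$ and $\phi(1.2s)<1.93s$, and $\phi(r)-r$ is decreasing. Hence $\phi(r)\le2s-r/20$ for $0\le r\le1.2s$, and $\phi(r)-r\le3s/4$ for $r\ge1.2s$.

For each integer $0\le r<m$, apply this to the facets with $2^r<|g[b]|^2\le2^{r+1}$. Their contribution to $g(q)$ has squared modulus at most $\min\{2^{r+1},P(q)^2\}X^2$, which is at most $8\max\{2^{2s-r/20},2^{3s/4}P(q)^2\}$. For the second statement, use this for $r\ge r_0$, and treat all the remaining facets with $g[b]\neq0$ as a single set with $r=r_0$.

For the first statement it remains to bound the part $g^\flat$ with $|g[b]|\le1$. By Lemma~\ref{lem:mult}, $\|(g^\flat)^k\|\le C^k2^{k^2}$ for an absolute constant $C$. Taking $k=\lceil s/2\rceil$ gives $\Pr[|g^\flat|>C2^s]\le2^{2k^2-2ks}\le4\cdot2^{-s^2/2}$.
\end{proof}

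We can now prove Theorem~\ref{thm:main}. Take $\epsilon\le1/4$ as in Lemma~\ref{lem:overlap}, and set
\[ T=\lfloor\epsilon n\rfloor,\qquad \alpha=10^{-5},\qquad \beta=10^{-3},\qquad \kappa=2^{\beta T/2},\qquad c=\alpha\epsilon/6. \]
Let $t_j$ be the number of copies used in the first $j$ rounds. Alongside the algorithm we run Procedure 1 (boxed), which knows $q$ and does not affect the algorithm. It maintains a cell $K_j$ containing $q$, of depth $a_j$, and a number $s_j$. We will see that about $s_j^2/2$ bits, at most, have been learned about $q$ within $K_j$.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Procedure 1 (Revealing stabilizers).}

Start with $K_0=Q_n$ and $s_0=\sqrt{6n}$. After round $j\le T$, which measured $k$ copies and had outcome function $f$, do the following.
\begin{enumerate}
\item Restrict $f$ to $K_{j-1}$. Put $\nu^2=1+\|f\|^2$ and $s=s_{j-1}$. If $k=2$, write $f=f_0+g$.
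\item If $k=2$ and $\max_z|g_z(q)|>2^{0.6s}\nu$, the round is \emph{revealing}. Let $K_j$ be a facet $b\ni q$ of $K_{j-1}$ attaining this maximum, and put $\delta=0.8$.
\item Otherwise let $K_j=K_{j-1}$. If $j>T/2$ and $a_j\le\alpha T$, the round is \emph{slow}; put $\delta=k-\alpha$. If not, put $\delta=k$.
\item Set $s_j=s+\delta+n^{-1/3}$.
\end{enumerate}
\end{minipage}}
\end{center}

\paragraph{A reference distribution.}
A \emph{history} consists of the outcomes and the cells so far; it determines the numbers $s_j$. We give histories reference weights one round at a time. Suppose $K_{j-1}\cong Q_m$. An outcome $F$ with nothing revealed gets weight $\mu(F)\nu^2/3$, and an outcome $F$ with revealed facet $b$ gets weight $\mu(F)2^{-m}|g[b]|^2/3$. These weights sum to at most 1 by \eqref{eq:iso}. In the reference distribution, $q$ is then uniform on $K_j$.

For a history and a value of $q$ which can actually occur, the ratio of their true probability to their reference weight is $\Lambda_j=\lambda_1\cdots\lambda_j$. Here
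\[ \lambda_j=3|f(q)|^2/|g[b]|^2\ \text{ in a revealing round},\qquad \lambda_j=3|f(q)|^2/\nu^2\ \text{ otherwise}. \]
We claim that, except with probability $O(n^2)2^{-\beta T}$,
\begin{equation}\label{eq:inv}
\Lambda_j\le2^{s_j^2/2-3n}\qquad\text{for all }j\le T.
\end{equation}

This holds for $j=0$. Suppose it holds for $j-1$, and write $s=s_{j-1}$. Since $|f|\le2^n$, we have the crude bound $\Lambda_j\le2^{s^2/2-n+2}$. Consider any subset of $K_j$ which is determined by the history and has relative measure $O(n)2^{-s^2/2}$. By comparison with the reference distribution, the probability that the crude bound holds and $q$ lies in this subset is $O(n)2^{-n}$. We may therefore assume that $q$ avoids the exceptional sets in the applications of Lemma~\ref{lem:tail} below.

Write $\lesssim$ for inequality up to a factor polynomial in $n$. As $n^{-1/3}s\ge n^{1/6}$, to prove \eqref{eq:inv} for $j$ it suffices to show that $\lambda_j\lesssim2^{\delta s}$.

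\paragraph{Revealing rounds.}
On $K_j=b$ we have $f=f_0+g[b]+g'$, where $|f_0|\le\nu$. By \eqref{eq:restrict} and the choice of $b$, we have $\|g'\|\le2\nu$ and $\max_z|g'_z(q)|\le2|g[b]|$. Lemma~\ref{lem:tail}, applied to $g'/(2\nu)$, gives
\[ |f(q)|^2\lesssim\max\{2^{2s}\nu^2,\,2^{3s/4}|g[b]|^2\}\le2^{0.8s}|g[b]|^2. \]

\paragraph{Rounds which are neither revealing nor slow.}
If $k=2$, Lemma~\ref{lem:tail} applied to $g/\nu$ gives $\lambda_j\lesssim\max\{2^{2s},2^{1.95s}\}=2^{2s}$. If $k=1$, then by Cauchy--Schwarz $f^2$ is a constant of modulus at most $\|f\|^2$ plus an amplitude with peak at most $\|f\|^2$ and norm at most $\sqrt2\|f\|^2$. The same lemma gives $|f(q)|^4\lesssim2^{2s}\nu^4$, so $\lambda_j\lesssim2^s$.

\paragraph{Slow rounds.}
For every round, define an amplitude $u$ on the whole of $Q_n$ from the unrestricted function $f$. If $k=1$, let $u$ be the non-constant part of $f^2$. If $k=2$, write the non-constant part of $f$ as $u+w$, where $u$ keeps the facets whose coefficients have modulus at most $\kappa$. In both cases $u$ depends only on the outcomes, and its norm and peak are at most $\kappa$. By Lemma~\ref{lem:overlap} and Markov's inequality, except with probability $O(2^{-\beta T})$,
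\[ |u(q)|^4\le2^{3\beta T}\,251^{t_j/2}. \]
In a slow round $T<2t_j$ and $s\ge t_j-2-1.2a_j-\alpha j\ge0.9999\,t_j$. As $\frac14\log251<1.9929$, we obtain $|u(q)|^2\le2^{1.997s}$. If $k=1$, this already gives $\lambda_j\lesssim2^{(1-\alpha)s}$.

Suppose $k=2$, and put $a=a_j\le\alpha T$. Let $u',w'$ be the non-constant parts of the restrictions of $u,w$ to $K_j$, so that $g=u'+w'$. Both $|u(q)-u'(q)|$ and $\peak(u')$ are at most $2^a\kappa\le2^{0.6s}$. As the round is not revealing, $\max_z|w'_z(q)|\le2\cdot2^{0.6s}\nu$.

Now $w$ involves at most $2^{n+1}/\kappa^2$ facets. Each of them contains $K_j$, misses it, or meets it in one facet of $K_j$. So the second part of Lemma~\ref{lem:tail} applies to $w'/(2^{a+1}\nu)$ with $r_0=\lfloor\beta T-a-1\rfloor$, and
\[ |w'(q)|^2/\nu^2\lesssim\max\{2^{2s+2a-r_0/20},\,2^{1.95s}\}\lesssim2^{(2-\alpha)s}. \]
In the last step we used $r_0/20-2a\ge2.95\alpha T-O(1)$ and $s\le2T+o(n)$. Since $f=f_0+u'+w'$ on $K_j$, we conclude that $\lambda_j\lesssim2^{(2-\alpha)s}$. A union bound over the rounds completes the proof of \eqref{eq:inv}.

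\paragraph{The remaining copies.}
If $S$ is the number of slow rounds, then
\[ a_T+s_T=t_T-a_T/5-\alpha S+o(n). \]
Either $a_T>\alpha T$, or $S\ge T/2-\alpha T$. In both cases $a_T+s_T\le t_T-\alpha T/5+o(n)$. Let $N'\le(1+c)n-t_T$ be the number of copies left, and put $m=n-a_T$ and $d=m-N'$. By the choice of $c$, we have $d\ge s_T$ for large $n$.

For $q'\in Q_m$, the coefficient of $\ket{x_1,\dots,x_{N'}}$ in $\ket{\psi_{q'}}^{\otimes N'}$ depends on the points only through $\sum_ix_ix_i^T$. So the dimension of the span of these states is at most the number of symmetric $m\times m$ matrices with kernel of dimension at least $d$. There are $|Q_m|$ symmetric matrices in total. A union bound over subspaces of dimension $d$ shows that the fraction with such a kernel is at most
\[ 4\cdot2^{d(m-d)}\,2^{-md+d(d-1)/2}\le4\cdot2^{-d^2/2}. \]
For any measurement, the probabilities of correctly identifying the members of a set of pure states sum to at most the dimension of their span. Hence, if $q$ were uniform on $K_T$, the final measurement would succeed with probability at most $4\cdot2^{-s_T^2/2}$. Comparing once more with the reference distribution, the probability that the algorithm succeeds and \eqref{eq:inv} holds is at most $4\cdot2^{-3n}$. Its total success probability is therefore $O(n^2)2^{-\beta T}\le2^{-cn}$, which proves Theorem~\ref{thm:main}.

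\medskip

The states $\ket{\psi_q}$ are the ones prepared in R\"otteler's algorithm for learning a quadratic polynomial from queries~\cite{roetteler}. So the theorem also applies to any variant of that algorithm which uses each query only to prepare a copy, and measures the copies at most two at a time.

The best leading constant for two-copy measurements is now known to lie between $1+c$ and $2$. We do not know whether Bell sampling attains it, or whether an analogue of Theorem~\ref{thm:main} holds for every fixed number of copies per round.

\end{document}
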